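\documentclass[10pt,onecolumn,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gc}{\mathrm{gCov}_\kappa^n}
\newcommand{\dc}{\mathrm{dCov}_\kappa^n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sharp Convergence Bounds and Minimax Dependence Tests for Gini Distance Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deciding whether a numerical feature carries information about a categorical label is a basic step in feature selection. This paper determines how accurately the decision can be made using the generalized Gini distance covariance $G$. With $n$ observations and error probability $e^{-t}$, the uniform convergence bound of Zhang et al.\ allows a deviation of $\sqrt{12.5\,t/n}$. We prove a bound that is always smaller and has order $\sqrt{Gt/n}+(\sqrt{Kt}+t)/n$ for $K$ classes. We then find, up to constant factors, the smallest $\epsilon$ for which any test can separate $G\le g$ from $G\ge g+\epsilon$, jointly in $n$, $K$, $t$, and $g$. The class proportions are arbitrary, and $K$ may exceed $n$. In particular, the minimax rate is $[t+K^{1/2}(t\min\{K,n\})^{1/4}]/n$ for detecting dependence and $\sqrt{t/n}+K/(n\log(en/t))$ for estimating $G$, both truncated at $1$. A Gini statistic with reweighted small classes attains these rates.
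\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{lassifiers} for high dimensional data are often trained after a screening step, which keeps a feature only if its estimated dependence on the label exceeds a threshold. Guarantees for this step rest on a convergence bound for the estimator. The bound has to hold with very small error probability, since many features are examined, and it should remain useful when the label has many unbalanced classes.

Zhang et al.~\cite{zhang} proposed screening with the generalized Gini distance covariance $G$, a kernel version of the measure of Dang et al.~\cite{dang}. Their main bound~\cite[Theorem 4]{zhang} limits the probability that the estimator $\gc$ errs by $\epsilon$ in a given direction to $\exp(-n\epsilon^2/12.5)$. It guarantees detection when $G\gg n^{-1/2}$, and the estimator requires more than two observations in every class. This article sharpens the bound, removes the requirement, and proves matching lower bounds. We begin with the closest earlier results.

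\subsection{Related Work}
\subsubsection{Distance and Kernel Statistics}
Sang and Dang~\cite{sang} derived screening bounds for Gini distance correlation with unbounded features and a growing number of classes. They assume comparable class proportions and signals above $n^{-1/2}$. Ni and Huo~\cite{ni} gave concentration bounds for kernel statistics that are uniform over function classes. Kim and Schrab~\cite{kimschrab} showed that the two-sample separation rate in maximum mean discrepancy (MMD) is $n^{-1/2}$. This corresponds to $G\asymp1/n$ for two balanced classes. Kim~\cite{kim} treated sparse alternatives for many samples. De la Concha~\cite{concha} obtained separation rates for a sum of squared MMDs over many sites, with prescribed sample sizes and fixed error levels. Exponential inequalities for general degenerate U-statistics are given in~\cite{glz}.

\subsubsection{Testing and Estimation on Large Alphabets}
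For a binary feature, our problem is a comparison of two discrete distributions. Chan et al.~\cite{cdvv} solved the closeness testing problem in total variation, and Diakonikolas et al.~\cite{dgkpp} found its dependence on the error probability. For squared Hellinger distance $\epsilon$ and constant error probability, the sample complexity is $\min\{K^{3/4}/\epsilon,K^{2/3}/\epsilon^{4/3}\}$, by Diakonikolas and Kane~\cite{dk} and Daskalakis et al.~\cite{dkw}. Canonne et al.~\cite{cjkl} studied \emph{tolerant} testing, where the null hypothesis permits a nonzero distance. They settled the total variation case up to a logarithmic factor and raised the question for other distances. Further results on tolerant testing appear in~\cite{kania}.

Polynomial bias correction and moment matching give optimal estimates of entropy, support size, and divergences~\cite{wy16,wy19,hjw}. For treatment effects with a discrete covariate, Zeng et al.~\cite{zeng} proved a lower bound of order $n^{-1/2}+K/(n\log n)$ on the root mean squared error, and Tan and Syrgkanis~\cite{tan} reported a matching estimator.

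\subsection{An Overview of the Proposed Approach}
We view $G$ as a between-class variance in a Hilbert space and handle rare classes with large-alphabet methods. The results are the following.
\begin{itemize}
\item \emph{A tighter uniform convergence bound.} Theorem~\ref{explicit} improves the bound of~\cite{zhang} for all parameter values. Under independence and for fixed $K$, it reduces the deviation from order $n^{-1/2}$ to order $n^{-1}$, with small explicit constants.
\item \emph{Minimax dependence tests.} Theorem~\ref{minimax}, our main result, gives the optimal separation between $G\le g$ and $G\ge g+\epsilon$ with no logarithmic gap. The Hellinger rate of~\cite{dk,dkw} corresponds to a binary feature, $g=0$, and constant error probability. To our knowledge, the full statement is new even for binary features. It also yields the best uniform convergence rate available to any estimator.
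\item \emph{A separation from distance covariance.} The comparison in~\cite{zhang} is between constants in upper bounds, or between tests sharing a threshold. Theorem~\ref{dcov} exhibits alternatives that the Gini test detects once $G\gg n^{-1}$, whereas distance covariance fails at every threshold while $G\ll n^{-1/2}$.
\end{itemize}

\subsection{Outline of the Paper}
Section~\ref{gini} sets up the Hilbert space representation. Section~\ref{tests} introduces the estimators and presents the convergence bounds, the minimax analysis, and the comparison with distance covariance. Section~\ref{alg} covers computation and critical values, and Section~\ref{concl} concludes. The longer proofs are in the appendices.

\section{Gini Distance Covariance}\label{gini}
This section fixes notation and describes the special case used for lower bounds. The symbols $c$, $C$, $\lesssim$, and $\asymp$ refer to absolute constants unless stated otherwise.

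\subsection{Gini Distance Covariance in RKHS}
Let $X\in\mathbb{R}^q$, $Y\in\{1,\dots,K\}$, and $p_k=\Pr(Y=k)$. Classes with $p_k=0$ are allowed and are omitted from sums. As in~\cite{zhang}, $\kappa$ is a Mercer kernel whose distance
$d(x,x')=\sqrt{\kappa(x,x)+\kappa(x',x')-2\kappa(x,x')}$
is at most $1$. Let $\Delta$ be the mean distance between two independent copies of $X$, and let $\Delta_k$ be the same quantity within class $k$. Then
\[
G=\mathrm{gCov}_\kappa(X,Y)=\Delta-\sum_kp_k\Delta_k .
\]
The square root of a Hilbert space distance is again a Hilbert space distance~\cite{schoenberg}. Hence there is a map $\phi$ into a separable Hilbert space with
\begin{equation}\label{embed}
d(x,x')=\tfrac12\|\phi(x)-\phi(x')\|^2\le1 .
\end{equation}
This is the only property of $d$ that we use. Put $\mu=\E\phi(X)$, $\mu_k=\E[\phi(X)\mid Y=k]$, and $a_k=\|\mu_k-\mu\|^2$. The closed convex hull of the range of $\phi$ has diameter at most $\sqrt2$, so $a_k\le2$. Since $\Delta$ and $\Delta_k$ are the total and within-class variances of $\phi(X)$,
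\[
G=\sum_kp_ka_k\in[0,1].
\]

\subsection{Binary Features}
Fix points $x_+,x_-$ with $d_0=d(x_+,x_-)>0$. For the Gaussian kernel of~\cite{zhang}, $d_0$ can be arbitrarily close to $1$. If $X$ is uniform on $\{x_+,x_-\}$ and $Y$ has law $\pi^\pm$ given $X=x_\pm$, then
\begin{equation}\label{binary}
G=\frac{d_0}{4}\sum_k\frac{(\pi_k^+-\pi_k^-)^2}{\pi_k^++\pi_k^-}.
\end{equation}
The sum is the triangular discrimination, which is within constant factors of the squared Hellinger distance.

\section{Dependence Tests}\label{tests}
We first extend the Gini statistic to arbitrary samples and bound its deviations. We then show that the resulting tests are minimax optimal and compare them with distance covariance tests.

\subsection{Estimation}
Let $(x_i,y_i)$, $i=1,\dots,n$, be an iid sample with $n\ge2$. Write $\mathcal I_k=\{i:y_i=k\}$, $n_k=|\mathcal I_k|$, and $K_n=\min\{K,n\}$. Let $\hat\Delta$ and $\hat\Delta_k$ be the averages of $d(x_i,x_j)$ over distinct pairs in the whole sample and in $\mathcal I_k$. The statistic of~\cite{zhang} is
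\[
\gc=\hat\Delta-\sum_{k:\,n_k>0}\frac{n_k}{n}\hat\Delta_k .
\]
It is defined on the event $\mathcal E$ that no class has exactly one observation. For any vector $w$ and $z_i=\phi(x_i)-w$, (\ref{embed}) gives
\begin{equation}\label{gmd}
n_k\hat\Delta_k=\sum_{i\in\mathcal I_k}\|z_i\|^2-\frac1{n_k-1}\sum_{i\ne j\in\mathcal I_k}\ip{z_i}{z_j},
\end{equation}
and the same identity holds for $n\hat\Delta$.

Let $\hat\mu=n^{-1}\sum_i\phi(x_i)$. For $n_k\ge2$, estimate $a_k$ by
\[
\hat a_k=\frac1{n_k(n_k-1)}\sum_{i\ne j\in\mathcal I_k}\ip{\phi(x_i)-\hat\mu}{\phi(x_j)-\hat\mu}.
\]
For an integer $1\le L\le n$, set $u_L(0)=0$ and $u_L(j)=\frac{(-1)^j}{L}\binom Lj$ for $j\ge1$. Our statistic is
\begin{equation}\label{TL}
T_L=\frac1n\Big[\hat\Delta+\sum_{k:\,n_k\ge2}\big(n_k+u_L(n_k)\big)\hat a_k\Big].
\end{equation}
By (\ref{gmd}) with $w=\hat\mu$, we have $T_L=\gc$ whenever every observed class has more than $L$ members. In particular, $T_1=\gc$ on $\mathcal E$. Discarding cells that are too small for an unbiased estimate is a device used in~\cite{cdks}. Compensating with polynomial weights follows the strategy of~\cite{wy19}.

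We will show that $T_L$ concentrates around
\[
G_L=\frac1n\sum_ka_k\,\E\big[n_k+u_L(n_k)\big].
\]
Note that $j+u_L(j)=0$ for $j=0,1$. The next lemma, proved in Appendix~\ref{appA}, compares $G_L$ with $G$.

\begin{lem}\label{bias}
For $1\le L\le n$, we have $0\le G_1\le24G_L$ and
\[
|G_L-G|\le\min\Big\{G,\ \frac{4K}{nL},\ 10\sqrt{\frac{KG_L}{nL}}\Big\}.
\]
\end{lem}

\subsection{Uniform Convergence Bounds}
The first bound concerns the original statistic, on the event where it is defined. The second covers all samples.

\begin{thm}\label{explicit}
For every $t>0$ and either choice of sign,
\[
\Pr\left[\mathcal E\ \text{and}\ \pm(\gc-G)\ge\min\Big\{\sqrt{\frac{10t}{n}},\ \frac{\sqrt{8(nG+K_n)t}+\sqrt{8t}+3t}{n}\Big\}\right]\le e^{-t}.
\]
\end{thm}

\begin{thm}\label{general}
There is an absolute constant $C_0$ such that, for $1\le L\le n$ and $t\ge1$, with probability at least $1-e^{-t}$,
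\[
n|T_L-G_L|\le C_0\big(\sqrt{nG_Lt}+2^L\sqrt{K_nt}+t\big).
\]
\end{thm}

Appendix~\ref{appB} contains both proofs.

\subsection{Minimax Analysis}
For $g\in[0,1]$, consider the hypotheses
\[
H_0:G\le g,\qquad H_1:G\ge g+\epsilon .
\]
Let $\epsilon^*(g)$ be the infimum of those $\epsilon>0$ for which some test has Type I and Type II errors at most $e^{-t}$, uniformly over all distributions with at most $K$ classes. Define
\[
N=t+\sqrt{K_nt},\qquad M=ng+N,\qquad \ell=1+\log\frac MN,\qquad
R=\sqrt{Mt}+\min\Big\{\frac K\ell,\sqrt{\frac{KM}{\ell}}\Big\}.
\]

\begin{thm}\label{minimax}
There are absolute constants $c,C>0$ such that, for all $K\ge2$, $2\le t\le n$, and $0\le g\le d_0/4$,
\[
c\,d_0\min\{1,R/n\}\le\epsilon^*(g)\le C\min\{1,R/n\}.
\]
The upper bound holds for all $g\in[0,1]$. The lower bound holds even when $X$ is known to be uniform on $\{x_+,x_-\}$.
\end{thm}
\begin{proof}
The lower bound is proved in Appendix~\ref{appC}. Since $H_1$ is empty for $\epsilon>1$, it remains to construct a test for $\epsilon=CR/n$. Put
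\begin{equation}\label{degree}
L=1+\big\lfloor\tfrac16\log_2(M/N)\big\rfloor,\qquad V=\sqrt{Mt}+\min\{M,K/L\}.
\end{equation}
Then $L\le n$, $L\asymp\ell$, $t\le V\le2M$, and $V\lesssim R$. We have $2^L\sqrt{K_nt}\le2^LN\le2M$. Also $L4^Lt\le8^Lt\le8t\sqrt{M/N}\le8\sqrt{Mt}$, so
\[
2^L\sqrt{K_nt}\le\big(8(K/L)\sqrt{Mt}\big)^{1/2}\le\sqrt2\,\big(K/L+\sqrt{Mt}\big).
\]
Together these give $2^L\sqrt{K_nt}\le2V$. With $s=nG_L$, Theorem~\ref{general} shows that
\begin{equation}\label{good}
|nT_L-s|\le C_0(\sqrt{st}+3V)
\end{equation}
with probability at least $1-e^{-t}$. The test rejects $H_0$ when
\begin{equation}\label{test}
T_L>g+(4+5C_0)V/n .
\end{equation}
Under $H_0$, Lemma~\ref{bias} gives $s\le ng+4V$ and $s\le2M$. Hence the test accepts whenever (\ref{good}) holds.

Conversely, suppose that (\ref{good}) holds and the test accepts. Then
\[
s\le ng+(4+8C_0)V+C_0\sqrt{st}.
\]
Using $C_0\sqrt{st}\le(s+C_0^2t)/2$, we get $s\lesssim M$. Substituting this back gives $s\le ng+CV$. By Lemma~\ref{bias},
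\[
nG\le s+10\min\{K/L,\sqrt{Ks/L}\}\le ng+C'R .
\]
Thus the Type II error is at most $e^{-t}$ when $\epsilon>C'R/n$.
\end{proof}

By (\ref{binary}), Theorem~\ref{minimax} also gives the sharp tolerant testing rate for triangular discrimination. We now spell out its two extreme cases. In both, $K\ge2$, $2\le t\le n$, and the lower constants depend on $d_0$.

\begin{cor}\label{detect}
The minimax rate for detecting dependence is
\[
\epsilon^*(0)\asymp\min\Big\{1,\ \frac{t+K^{1/2}(K_nt)^{1/4}}{n}\Big\}.
\]
It is attained by thresholding $T_1$.
\end{cor}
\begin{proof}
For $g=0$ we have $M=N$, $L=\ell=1$, and $R=\sqrt{Nt}+\min\{K,\sqrt{KN}\}$. If $t\le K$, then $N\asymp\sqrt{K_nt}\le K$ and $R\asymp\sqrt{KN}\ge t$. If $t>K$, both $R$ and the displayed numerator have order $t$.
\end{proof}

\begin{cor}\label{estimate}
The infimum of those $\epsilon$ for which some estimator $\hat G$ satisfies $\Pr[|\hat G-G|>\epsilon]\le e^{-t}$, for all distributions with at most $K$ classes, has order
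\[
\min\Big\{1,\ \sqrt{\frac tn}+\frac{K}{n\log(en/t)}\Big\}.
\]
This order is attained by $T_L$ clipped to $[0,1]$, with $L$ given by (\ref{degree}) at $g=1$.
\end{cor}
\begin{proof}
For fixed $g>0$, the inequalities $t\le N\le2\sqrt{nt}$ give $M\asymp n$ and $\ell\asymp\log(en/t)$, with constants depending on $g$. At $g=1$, (\ref{good}) and Lemma~\ref{bias} yield $n|T_L-G|\lesssim\sqrt{nt}+K/L$. Conversely, an estimator with accuracy $\epsilon$ gives a test with separation $3\epsilon$. Apply Theorem~\ref{minimax} at $g=d_0/4$, noting that $\sqrt{Kn/\ell}\ge\min\{n,K/\ell\}$.
\end{proof}

For fixed $t$, therefore, vanishing dependence can be detected exactly when $K=o(n^{3/2})$, whereas $G$ can be estimated with vanishing error exactly when $K=o(n\log n)$. Corollary~\ref{estimate} also shows that a bound free of $K$, such as that of~\cite{zhang}, needs a restriction like $\mathcal E$.

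\subsection{Connections to Generalized Distance Covariance}
With the $0$--$1$ distance on labels, the generalized distance covariance equals~\cite[Lemma 1]{zhang}
\begin{equation}\label{dpop}
\sum_kp_k^2a_k=\sum_k\big\|\E[(\phi(X)-\mu)1\{Y=k\}]\big\|^2 .
\end{equation}
Its unbiased estimator $\dc$ is a U-statistic of order four~\cite{huo}. The kernel $h$ is the symmetrization of
$d(x_1,x_2)[1\{y_1\ne y_2\}+1\{y_3\ne y_4\}-2\cdot1\{y_1\ne y_3\}]$.
Let $P_0$ be uniform on $\{x_+,x_-\}\times\{1,2\}$, and add a rare third class by setting $P_\eta=(1-\eta)P_0+\eta\delta_{(x_+,3)}$. Under $P_\eta$ we have $G=d_0\eta(1-\eta)/2$.

\begin{thm}\label{dcov}
Suppose that $n\eta_n\to\infty$ and $\sqrt n\,\eta_n\to0$. For each fixed $t\ge2$ and all large $n$, the test of Corollary~\ref{detect} with $K=3$ separates $P_0$ from $P_{\eta_n}$ with both errors at most $e^{-t}$. In contrast,
\[
\sup_{\tau\in\mathbb R}\big|P_{\eta_n}[\dc\ge\tau]-P_0[\dc\ge\tau]\big|\to0 .
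\]
\end{thm}
\begin{proof}
The first claim follows from $nG\to\infty$. For any point $z$, the value of (\ref{dpop}) at $(1-\eta)P_0+\eta\delta_z$ is $O(\eta^2)$. Differentiating at $\eta=0$ gives $\E h(z,Z_2,Z_3,Z_4)=0$ for iid $Z_i\sim P_0$.

Obtain $Z_i'\sim P_\eta$ by replacing each $Z_i$ with $(x_+,3)$, independently with probability $\eta$. The difference $D_n$ between the two values of $\dc$ is a U-statistic in the pairs $(Z_i,Z_i')$. Its kernel has mean $O(\eta^2)$ and second moment $O(\eta)$, and its conditional mean given one pair is uniformly $O(\eta)$. The variance formula for U-statistics~\cite[Ch.~5]{serfling} gives
\[
n^2\E D_n^2=O(n^2\eta_n^4+n\eta_n^2+\eta_n)\to0 .
\]
Under $P_0$, the degenerate statistic $n\,\dc$ converges in law to a weighted sum of centered $\chi_1^2$ variables~\cite[Sec.~5.5.2]{serfling}. On the support of $P_0$, (\ref{dpop}) is a positive multiple of the squared covariance of two signs. Its second derivative at $P_0$ is nonzero, so the weights do not all vanish. Thus $n\,\dc$ has the same continuous limit law under $P_0$ and $P_{\eta_n}$, and the distribution functions converge uniformly.
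\end{proof}

\section{An Algorithmic View}\label{alg}
The map $\phi$ is never computed. If $\bar d_i$ are the row means of the $n\times n$ distance matrix and $\bar d$ is its overall mean, then
\[
\ip{\phi(x_i)-\hat\mu}{\phi(x_j)-\hat\mu}=\bar d_i+\bar d_j-\bar d-d(x_i,x_j).
\]
Hence $T_L$ costs $O(n^2)$ operations, like $\gc$, and needs no sample splitting.

With $t=\log(1/\alpha)$, Theorem~\ref{explicit} provides the distribution free critical value $(\sqrt{8K_nt}+\sqrt{8t}+3t)/n$ for $\gc$ at level $\alpha$. In the example of~\cite[Sec.~4]{zhang}, where $n=2000$, $K=3$, and $\alpha=0.05$, it is about $0.011$. The critical value given there is about $0.137$.

To screen $m$ features, take $t=\log(m/\alpha)\in[2,n]$ and apply (\ref{test}) with $g=0$ to each. For fixed $K$, with probability at least $1-\alpha$, this discards every independent feature and keeps every feature with $G\ge C_Kt/n$. The bound of~\cite{zhang} requires $G$ of order $\sqrt{t/n}$.

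\section{Conclusions}\label{concl}
We tightened the uniform convergence bound for Gini distance covariance and determined the minimax rates for testing and estimating it with arbitrary class proportions. Some questions remain.
\begin{itemize}
\item The constants in Theorem~\ref{explicit} are not claimed to be optimal, and those in Theorems~\ref{general} and~\ref{minimax} have not been evaluated.
\item The tests use deterministic thresholds. We have not analyzed their power under permutation calibration.
\item Unbounded distances and Gini distance correlation are not treated, and the lower bound is proved for $g\le d_0/4$.
\end{itemize}

\appendices
\section{Proof of Lemma~\ref{bias}}\label{appA}
For $p\in(0,1]$, put $x=Lnp$ and
\[
b_L(p)=\sum_{j=1}^L(-1)^{j-1}\tau_j,\qquad \tau_j=\frac1x\binom Lj\binom njp^j(1-p)^{n-j},
\]
with $\tau_j=0$ for $j>L$. Then $G_L=\sum_kp_ka_k(1-b_L(p_k))$. We claim that
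\begin{equation}\label{bL}
|b_L(p)|\le\min\{1,2/x\},\qquad 1-b_L(p)\ge\min\{1,x\}/24 .
\end{equation}

We start with the classical bound on matrix coefficients of a rotation. Let $\zeta_1,\zeta_2$ be independent standard complex Gaussians, so that $\E\zeta_1^i\bar\zeta_1^j=i!\,1\{i=j\}$. The pair $\zeta_1'=\sqrt{1-p}\,\zeta_1+\sqrt p\,\zeta_2$, $\zeta_2'=-\sqrt p\,\zeta_1+\sqrt{1-p}\,\zeta_2$ has the same law. By expansion and the Cauchy--Schwarz inequality,
\[
\Big|\sum_{j=0}^L(-1)^j\binom Lj\binom njp^j(1-p)^{(n+L)/2-j}\Big|
=\frac{|\E[(\zeta_1')^n(\zeta_2')^L\bar\zeta_1^n\bar\zeta_2^L]|}{n!\,L!}\le1 .
\]
Multiplying by $(1-p)^{(n-L)/2}\le1$ gives $|(1-p)^n-xb_L(p)|\le1$. Hence $|b_L(p)|\le2/x$, which proves (\ref{bL}) for $x\ge3$.

If $L=1$, then $0\le b_1(p)=(1-p)^{n-1}\le e^{-x/2}$, and (\ref{bL}) follows. If $L\ge2$ and $x<3$, then $(L-1)(n-1)\le Ln-3\le Ln(1-p)$. For $1\le j\le L$ this gives
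\[
\frac{\tau_{j+1}}{\tau_j}=\frac{(L-j)(n-j)p}{(j+1)^2(1-p)}\le\frac{3}{(j+1)^2},
\qquad\text{while}\qquad\frac{\tau_2}{\tau_1}\ge\frac x{16},\quad\tau_1\le1 .
\]
The alternating series therefore satisfies $0\le b_L(p)\le\tau_1-\tau_2+\tau_3\le\tau_1-\frac23\tau_2\le1-x/24$. This proves (\ref{bL}).

Since $0\le1-b_1(p)\le\min\{1,np\}\le24(1-b_L(p))$, we have $0\le G_1\le24G_L$. With $x_k=Lnp_k$, (\ref{bL}) also gives
\[
nL|G_L-G|\le\sum_ka_k\min\{x_k,2\}\le\min\{nLG,4K\}.
\]
Finally, $\min\{x,2\}^2\le2x\min\{1,x\}\le48x(1-b_L(p))$ and $\sum_ka_k\le2K$. By the Cauchy--Schwarz inequality, the middle sum is at most $\sqrt{96KnLG_L}$. \hfill$\square$

\section{Proofs of Theorems~\ref{explicit} and~\ref{general}}\label{appB}
\subsection{Auxiliary Inequalities}
We use four known facts.
\begin{itemize}
\item[(a)] If a function $f$ of independent variables changes by at most $c_i$ with its $i$-th argument, then $\log\E e^{\lambda(f-\E f)}\le\lambda^2\sum_ic_i^2/8$ for all real $\lambda$~\cite[Ch.~6]{blm}. The case of one variable is Hoeffding's lemma.
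\item[(b)] The same bound holds for $f=\sum_kf_k(n_k)$ if each $f_k$ is nondecreasing with range of length at most $c_k$, because multinomial counts are negatively associated~\cite{dr}.
\item[(c)] Let $f\ge0$ be a function of independent variables, and let $f_i$ be its infimum over the $i$-th argument. If $f-f_i\le1$ and $\sum_i(f-f_i)\le2f$, then $\Pr[|f-\E f|\ge s]\le2\exp(-s^2/(4\E f+4s))$~\cite{mr}.
\item[(d)] If finitely many variables, not necessarily independent, satisfy $\log\E e^{\lambda Z_i}\le v_i\lambda^2/(1-c_i\lambda)$ for $0<\lambda<1/c_i$, with $v_i,c_i>0$, then $\Pr[\sum_iZ_i\ge\sum_i(2\sqrt{v_it}+c_it)]\le e^{-t}$.
\end{itemize}
Fact (d) is an argument of Rio (see~\cite{bdr}). Put $1/\lambda_i=c_i+\sqrt{v_i/t}$ and $1/\lambda=\sum_i1/\lambda_i$. Then apply Markov's inequality to $\exp(\lambda\sum_iZ_i)$, followed by H\"older's inequality with exponents $\lambda_i/\lambda$.

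The next lemma is of the same type as the inequalities in~\cite{glz}. A direct induction gives small constants.

\begin{lem}\label{mgf}
Let $\xi_1,\dots,\xi_r$ be independent centered Hilbert space vectors, each supported on a set of diameter at most $\sqrt2$. For a fixed vector $w$, put $S_r=\sum_{i\le r}\xi_i$ and $Q_r=\sum_{i\ne j\le r}\ip{\xi_i}{\xi_j}+2\ip{w}{S_r}$. If $(r-1)|\theta|<1$, then
\[
\log\E e^{\theta Q_r}\le\frac{r(\|w\|^2+r-1)\theta^2}{1-(r-1)|\theta|}.
\]
Moreover, for $t\ge1$, $\|S_r\|^2\le5rt$ with probability at least $1-e^{-t}$.
\end{lem}
\begin{proof}
By (a), $\E e^{2\theta\ip{v}{\xi_i}}\le e^{\theta^2\|v\|^2}$ for every vector $v$. This settles $r=1$. For $r\ge2$ we have $Q_r=Q_{r-1}+2\ip{S_{r-1}+w}{\xi_r}$. Since $\|\xi_i\|^2\le2$, we also have $\|S_{r-1}+w\|^2\le Q_{r-1}+\|w\|^2+2(r-1)$. Integrating out $\xi_r$ gives
\[
\log\E e^{\theta Q_r}\le\log\E e^{(\theta+\theta^2)Q_{r-1}}+\theta^2(\|w\|^2+2r-2).
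\]
Put $s=|\theta|$ and $s'=|\theta+\theta^2|\le s(1+s)\le s/(1-s)$. Then $(r-2)s'<1$ and
\[
\frac{s'^2}{1-(r-2)s'}\le\frac{s^2(1+s)}{1-(r-1)s}.
\]
By induction, $\log\E e^{\theta Q_r}$ is at most $s^2/(1-(r-1)s)$ times
\[
(r-1)(\|w\|^2+r-2)(1+s)+(\|w\|^2+2r-2)(1-(r-1)s)=r(\|w\|^2+r-1)-r(r-1)s .
\]
This proves the first claim. For the second, take $w=0$. By (d), $\|S_r\|^2\le Q_r+2r\le r(2\sqrt t+t+2)$ with probability at least $1-e^{-t}$.
\end{proof}

Let $\psi_i=\phi(x_i)-\mu$, $\xi_i=\phi(x_i)-\mu_{y_i}$, and $J=\{i:n_{y_i}\ge2\}$. Define
\[
\tilde a_k=\frac{\sum_{i\ne j\in\mathcal I_k}\ip{\psi_i}{\psi_j}}{n_k(n_k-1)},\qquad
W=\sum_{k:\,n_k\ge2}n_k\tilde a_k,\qquad A=\sum_{i\in J}a_{y_i}.
\]
Given the labels $\mathbf y$, the classes are independent. In a class of size $r\ge2$, we have $r(\tilde a_k-a_k)=Q_r/(r-1)$ with $w=(r-1)(\mu_k-\mu)$. Lemma~\ref{mgf} and $r/(r-1)\le2$ give
\begin{equation}\label{Wmgf}
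\log\E\big[e^{\lambda(W-A)}\mid\mathbf y\big]\le\frac{(A+2K_n)\lambda^2}{1-|\lambda|},\qquad|\lambda|<1 .
\end{equation}

\subsection{Proof of Theorem~\ref{explicit}}
On $\mathcal E$, the conditional mean of $\gc$ given $\mathbf y$ is $U=\binom n2^{-1}\sum_{i<j}\frac12\|\mu_{y_i}-\mu_{y_j}\|^2$. The variable $U$ is defined for all samples, and $\E U=G$. Changing one feature changes $\gc$ by at most $4/n$, and changing one label changes $U$ by at most $2/n$. Two applications of (a) give
\[
\E\big[1_{\mathcal E}\,e^{\lambda(\gc-G)}\big]\le e^{2\lambda^2/n}\,\E e^{\lambda(U-G)}\le e^{5\lambda^2/(2n)} .
\]
Markov's inequality yields the deviation $\sqrt{10t/n}$.

For the second deviation, put
\[
A_*=\sum_{i=1}^na_{y_i}\ge A,\qquad Z=W-A+A_*-nG,\qquad W_0=\frac1{n-1}\sum_{i\ne j}\ip{\psi_i}{\psi_j}.
\]
On $\mathcal E$, (\ref{gmd}) gives $n(\gc-G)=Z-W_0$. Let $|\lambda|<1/2$ and $u=\lambda+\lambda^2/(1-|\lambda|)$, so that $|u|\le|\lambda|/(1-|\lambda|)<1$. For $0\le a\le2$, the exponential series gives $e^{ua}\le1+a(u+u^2/(1-|u|))$. By (\ref{Wmgf}),
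\begin{align*}
\log\E e^{\lambda Z}&\le\frac{2K_n\lambda^2}{1-|\lambda|}+\log\E e^{uA_*}-\lambda nG\\
&\le\frac{2K_n\lambda^2}{1-|\lambda|}+nG\Big(\frac{\lambda^2}{1-|\lambda|}+\frac{\lambda^2}{(1-|\lambda|)(1-2|\lambda|)}\Big)
\le\frac{2(nG+K_n)\lambda^2}{1-2|\lambda|}.
\end{align*}
Lemma~\ref{mgf}, applied to the $\psi_i$, gives $\log\E e^{\lambda W_0}\le2\lambda^2/(1-|\lambda|)$ for $|\lambda|<1$. Now apply (d) to $\pm Z$ and $\mp W_0$. \hfill$\square$

\subsection{Proof of Theorem~\ref{general}}
We use a fixed number of estimates, each failing with probability $O(e^{-t})$. Replacing $t$ by $t+C\lesssim t$ at the end gives the stated probability.

\emph{The case $L=1$.} Let $\bar\psi=\hat\mu-\mu$, and let $\bar\psi_k$ be the mean of the $\psi_i$ in class $k$. Then
\begin{equation}\label{center}
\hat a_k-\tilde a_k=\|\bar\psi\|^2-2\ip{\bar\psi_k}{\bar\psi},
\qquad
nT_1=W+\hat\Delta+|J|\,\|\bar\psi\|^2-2\Big\langle\sum_{i\in J}\psi_i,\bar\psi\Big\rangle .
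\end{equation}
Lemma~\ref{mgf} gives $\|\bar\psi\|^2\le5t/n$. Applied conditionally on $\mathbf y$, it also gives
\[
\Big\|\sum_{i\in J}\psi_i\Big\|\le\Big\|\sum_{i\in J}\xi_i\Big\|+\sqrt{nA}\le\sqrt{5nt}+\sqrt{nA}.
\]
Combining these with (\ref{Wmgf}) and (d), we obtain $|nT_1-A|\lesssim\sqrt{At}+\sqrt{K_nt}+t$.

Next, $\E A=nG_1$. Adding a label never decreases $A$, and deleting $y_i$ decreases it by at most $2a_{y_i}1\{i\in J\}\le4$. So (c) applies to $A/4$ and gives $|A-nG_1|\lesssim\sqrt{nG_1t}+t$. Consequently,
\begin{equation}\label{T1}
n|T_1-G_1|\lesssim\sqrt{nG_1t}+\sqrt{K_nt}+t .
\end{equation}

\emph{General $L$.} Put $v(j)=u_L(j)1\{j\ge2\}$, so that $\sum_j|v(j)|\le2^L$. The difference $n(T_L-G_L)-n(T_1-G_1)$ equals
\[
\sum_{k:\,n_k\ge2}v(n_k)(\hat a_k-\tilde a_k)+\sum_{k:\,n_k\ge2}v(n_k)(\tilde a_k-a_k)+\sum_ka_k\big(v(n_k)-\E v(n_k)\big).
\]
We show that each sum is $O(2^L\sqrt{K_nt})$. By (\ref{center}), the first is $O(2^LK_n\sqrt{t/n})$, which suffices because $K_n\le n$. Given $\mathbf y$, the second has at most $K_n$ independent centered terms of size $O(2^L)$, so (a) applies.

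The third sum changes by $O(2^L)$ when one label changes, so it is $O(2^L\sqrt{nt})$ by (a). Moreover, $v$ is a difference of two nondecreasing functions with values in $[0,2^L]$, so this sum is also $O(2^L\sqrt{Kt})$ by (b). The theorem follows from (\ref{T1}) and $G_1\le24G_L$. \hfill$\square$

\section{Proof of the Lower Bound in Theorem~\ref{minimax}}\label{appC}
The construction combines moment matching~\cite{wy16,cjkl} with the device of hiding informative cells among uninformative ones~\cite{dk}. As in~\cite{dgkpp}, small error probabilities are handled through the Kullback--Leibler divergence. By the Bretagnolle--Huber inequality~\cite[Ch.~2]{tsybakov}, the two errors of any test between two laws sum to at least $\frac12e^{-\mathrm{KL}}$. For $t\ge2$, therefore,
\begin{equation}\label{BH}
\mathrm{KL}\le t/4\quad\Longrightarrow\quad\text{the two errors sum to more than }2.2\,e^{-t}.
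\end{equation}

\subsection{A Signed Measure}
\begin{lem}\label{measure}
Let $L\ge1$ be an integer, $0<\alpha\le1/8$, and $h=1/(24L)$. There is a signed measure $\sigma=\sigma_+-\sigma_-$ on $(0,L/24]$, with $\sigma_-=0$ if $L=1$, such that
\[
\int d|\sigma|\le2,\qquad\frac{\alpha h}2\le\int\lambda\,d\sigma\le\int\lambda\,d|\sigma|\le2\alpha h,\qquad\int\lambda\,d\sigma_-\le4\alpha^2h .
\]
Moreover, the numbers $c_j=\int e^{-\lambda}\frac{\lambda^j}{j!}\,d\sigma$ satisfy $\sum_{j\ge2}2^j|c_j|\le2\alpha^2L^{-3}e^{-L}$.
\end{lem}
\begin{proof}
For $1\le i<L$, let $w_i$ be the Lagrange weight of the node $i^2$, among $1^2,\dots,(L-1)^2$, evaluated at $\alpha$. Then
\[
|w_i|=\prod_{1\le j<L,\ j\ne i}\frac{j^2-\alpha}{|j^2-i^2|}\le\frac{2\,((L-1)!)^2}{(L-1-i)!\,(L-1+i)!}\le2 .
\]
Set $\sigma=\delta_{\alpha h}-\sum_{i<L}\alpha^2w_ii^{-4}\delta_{i^2h}$. The sum has total variation at most $4\alpha^2$ and absolute first moment at most $4\alpha^2h\le\alpha h/2$. This gives the displayed bounds.

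For $r\ge2$, the moments of $\sigma$ are $m_r=\alpha^2h^r[\alpha^{r-2}-\sum_iw_i(i^2)^{r-2}]$. They vanish for $2\le r\le L$, because the interpolation is exact up to degree $L-2$. For $r>L$, we have $|m_r|\le2\alpha^2L^{-3}(L/24)^r$ and $r!\ge(L/e)^r$. Expanding $e^{-\lambda}$ and using $e/8<1/e$,
\[
\sum_{j\ge2}2^j|c_j|\le\sum_{r>L}\frac{3^r}{r!}|m_r|\le2\alpha^2L^{-3}\sum_{r>L}(e/8)^r\le2\alpha^2L^{-3}e^{-L}.\qedhere
\]
\end{proof}

\subsection{Block Distributions}
A \emph{block} is a pair of classes marked by $\chi=\pm1$, with a weight $\lambda\ge0$ and a bias $\theta\in[-1,1]$. It assigns mass $\lambda(1+\theta\chi s)/4$ to class $\chi$ and feature $x_s$, where $s=\pm1$. Normalizing a collection of blocks gives a distribution in which $X$ is uniform on $\{x_+,x_-\}$. By (\ref{binary}),
\begin{equation}\label{blocks}
G=\frac\gamma\Lambda\sum_b\lambda_b\theta_b^2,\qquad\text{where }\gamma=\frac{d_0}2\text{ and }\Lambda=\sum_b\lambda_b .
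\end{equation}
Put $g'=g/\gamma$, so that $2g\le g'\le1/2$. In the rest of this appendix, let
\[
L=\lfloor\ell\rfloor,\qquad\rho=\min\{n,K/L,\sqrt{KM/L}\}.
\]
Using $1+\log y\le2\sqrt y$ and $t\le N$, we have
\begin{equation}\label{basic}
L\le e^{L-1}\le M/N\le e^L,\qquad Lt\le2\sqrt{Mt},\qquad\min\{n,R\}\le\sqrt{Mt}+\rho .
\end{equation}
Let $C_*$ be a large absolute constant, chosen in the second case below.

\subsection{The Case $\rho<C_*\sqrt{Mt}$}
We first show that $N\lesssim ng+t$. This is clear if $N\le ng$ or $K_n\le t$. Otherwise $M<2N$, $L=1$, and $N\le2K_n$. Then $N/2\le\rho<C_*\sqrt{2Nt}$, so $N\le8C_*^2t$. It follows from (\ref{basic}) that $\min\{n,R\}\lesssim\sqrt{ngt}+t$.

Take a single block with bias $\theta_0=\sqrt{g'}$ or $\theta_1=\theta_0+\frac14\sqrt{t/n}<1$. The first distribution has $G=g$, and the second has $G-g\gtrsim d_0(\sqrt{ngt}+t)/n$. Bounding the divergence of one observation by its $\chi^2$ divergence, the samples satisfy
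\[
\mathrm{KL}\le n(\theta_1-\theta_0)^2/(1-\theta_0^2)\le t/8 .
\]
The lower bound follows from (\ref{BH}).

\subsection{The Case $\rho\ge C_*\sqrt{Mt}$}
By (\ref{basic}), it suffices to prove $\epsilon^*(g)\gtrsim d_0\rho/n$. Since $K_n\ge\rho\ge C_*t$, we may assume $K\ge6$ and $n\ge3t$. Moreover,
\begin{equation}\label{small}
Lt\le2\rho/C_*,\qquad K_nt\le2\rho^2/\sqrt{C_*}.
\end{equation}
The first inequality follows from (\ref{basic}). It implies the second when $\rho=n$ or $\rho=K/L$. In the remaining case, $\rho^2=KM/L\ge KN\ge K\sqrt{K_nt}\ge Kt\sqrt{C_*}$.

\emph{Step 1: the priors.} Put $B=\lfloor K/2\rfloor-1\in[K/4,K/2]$ and $\omega=K_n/(2K)$. Take $\sigma$ from Lemma~\ref{measure} with $\alpha=\rho L/(8K)$. Then
\begin{equation}\label{alpha}
\alpha h=\rho/(192K),\qquad K\alpha^2/L\le M/64 .
\end{equation}
Let $\mathrm{Rad}$ be the uniform law on $\{-1,1\}$ and $\mathrm{Exp}$ the exponential law with mean $1$. Under prior $1$, the pairs $(\lambda_b,\theta_b)$, $b=1,\dots,B$, are iid with law
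\[
\tfrac14\,\sigma_+\otimes\mathrm{Rad}+\tfrac14\,\sigma_-\otimes\delta_0+\omega\,\mathrm{Exp}\otimes\delta_0 ,
\]
the remaining probability being placed at $(0,0)$. Prior $0$ interchanges $\sigma_+$ and $\sigma_-$. The weights have the same law under both priors, and
\begin{equation}\label{moments}
\sum_{b=1}^B\E\lambda_b^j\le\rho L^{j-1}+j!\,K_n/4,\qquad j\ge1 .
\end{equation}
Let $Z=\sum_{b=1}^B\lambda_b(\theta_b^2-g')$. By Lemma~\ref{measure} and (\ref{alpha}),
\[
D:=\E_1Z-\E_0Z=\frac B4\int\lambda\,d\sigma\in[\rho/6144,\rho].
\]
Put $z=\min\{4ng',\E_0Z+D/2\}$. Under both priors, add one deterministic block with weight $4n$ and bias $\sqrt{g'-z/(4n)}$. This bias lies in $[0,1]$, because $\E_0Z\ge-2ng'$ by (\ref{moments}). At most $K$ classes are used, and (\ref{blocks}) becomes
\begin{equation}\label{gap}
G-g=\gamma(Z-z)/\Lambda,\qquad\Lambda=4n+\sum_{b=1}^B\lambda_b .
\end{equation}

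\emph{Step 2: separation.} We use Bernstein's inequality~\cite[Theorem 2.10]{blm}. If independent variables satisfy $\sum_b\E|U_b|^j\le\frac{j!}2vL^{j-2}$ for all $j\ge2$, then $\Pr[\sum_b(U_b-\E U_b)\ge\sqrt{2vs}+Ls]\le e^{-s}$. By (\ref{moments}), this applies to $Z$, $-Z$, and $\Lambda-4n$ with $v=\rho L+K_n$. Take $s=3t$. By (\ref{small}), we can fix $C_*$ so large that $\sqrt{6vt}+3Lt\le D/4$.

Under prior $1$, with probability at least $1-2e^{-3t}$, we have $Z\ge\E_1Z-D/4\ge z+D/4$ and $\Lambda\le7n$. On this event, (\ref{gap}) gives
\[
G\ge g+\epsilon_0,\qquad\epsilon_0=\gamma D/(28n)\gtrsim d_0\rho/n .
\]

Under prior $0$, $Z\le\E_0Z+D/4$ with probability at least $1-e^{-3t}$. We also have $Z\le\Pi:=\sum_{b=1}^B\lambda_b\theta_b^2$. If $L=1$, then $\Pi=0$. If $L\ge2$, then $M\ge eN$, so $ng\ge M/2\ge Lt/2$. In that case, Lemma~\ref{measure} and (\ref{alpha}) give $\E_0\Pi\le K\alpha^2/(48L)\le ng$. The summands of $\Pi$ lie in $[0,L/24]$, and $e^y\le1+2y$ on $[0,1]$. Hence
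\[
\Pr[\Pi>8ng]\le\exp\Big(\frac{24}L(2\E_0\Pi-8ng)\Big)\le e^{-3t}.
\]
Since $8ng\le4ng'$, we have $Z\le z$, and thus $G\le g$, with probability at least $1-2e^{-3t}$.

\emph{Step 3: indistinguishability.} Suppose that each block independently supplies a Poisson number of observations, with mean equal to its weight. The deterministic block carries no information about the prior. The marks $\chi$ are uniform and independent of the products $\chi s$, so they carry none either.

For a random block, let $\mathsf Q_i$ be the law under prior $i$ of the number $j$ of observations together with their products. Given $j$, the products have the uniform law $\mathsf U_j$ on $\{-1,1\}^j$ if $\theta=0$. If $\theta\sim\mathrm{Rad}$, they have the uniform law $\mathsf V_j$ on constant sequences. These laws agree for $j\le1$, and the $\chi^2$ divergence of $\mathsf V_j$ from $\mathsf U_j$ is at most $2^{j-1}$. On sequences of length $j$,
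\[
\mathsf Q_1-\mathsf Q_0=\tfrac14c_j(\mathsf V_j-\mathsf U_j),\qquad\mathsf Q_0\ge\omega\,2^{-j-1}\mathsf U_j ,
\]
where the inequality comes from the exponential component. The blocks are independent, so the divergence between the two mixtures satisfies
\[
\mathrm{KL}\le\frac{B}{16\omega}\sum_{j\ge2}4^jc_j^2\le\frac{(K\alpha^2L^{-3}e^{-L})^2}{4K_n}\le\frac{N^2}{4\cdot64^2K_n}\le\frac t4 .
\]
Here we used Lemma~\ref{measure}, (\ref{alpha}), $Me^{-L}\le N$, and $N\le2\sqrt{K_nt}$.

\emph{Step 4: conclusion.} Suppose that a test separates $G\le g$ from $G\ge g+\epsilon_0$ with both errors at most $e^{-t}$. Given the block parameters, the observations of Step 3 in random order form an iid sample whose size is Poisson with mean $\Lambda\ge4n$. Apply the test to the first $n$ of them, and accept $H_0$ if there are fewer. The latter event has probability at most $\exp(n+4n(e^{-1}-1))\le e^{-n}\le e^{-3t}$.

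By Step 2, the two errors of this test between the mixtures sum to at most $2e^{-t}+5e^{-3t}<2.2\,e^{-t}$. This contradicts (\ref{BH}). Hence $\epsilon^*(g)\ge\epsilon_0$. \hfill$\square$

\end{document}
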